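# A short derivation of the $\boldsymbol\alpha$-Clayton Lévy copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\boldsymbol\alpha$-Clayton Lévy copulas of Riva-Palacio and Leisen form an asymmetric extension of the Clayton family. They arise from a compound vector of $\sigma$-stable subordinators, which requires $\sigma<1$, and yet their formula defines a Lévy copula for every $\sigma>0$. We obtain both facts from a single substitution in one variable. The argument never differentiates the copula, and it uses neither auxiliary random variables nor an existence theorem for Lévy processes. It also gives the limiting cases of the family and its version in arbitrary dimension.

**Keywords:** Clayton Lévy copula, compound random measures, tail integrals.

## 1 Introduction

A Lévy copula describes how the jumps of several subordinators depend on each other, separately from their marginal behavior; see Cont and Tankov (2004) and Kallsen and Tankov (2006). The Clayton family is the standard example, but it is symmetric in its arguments. Griffin and Leisen (2017) built dependent subordinators by multiplying the jumps of one subordinator by random scores. Riva-Palacio and Leisen (2019) applied this construction to stable jumps and Gamma scores and arrived at the asymmetric $\boldsymbol\alpha$-Clayton family. Their main result, Theorem 7 of that paper, computes the Lévy copula for a stability index $\sigma\in(0,1)$ and extends it to all $\sigma>0$.

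The original proof treats the two assertions separately. For the first, it passes to polar coordinates and parametrizes the curved boundary of the image of a quadrant. The margins come from another calculation. For the second, it differentiates the formula, shows that the partial derivatives are distribution functions, and appeals to a series construction of Lévy processes, Theorem 6.3 in Cont and Tankov (2004).

The closest other work is in extreme value theory. The same dependence structure appears there as the positive scaled extremal Dirichlet model of Belzile and Nešlehová (2017), who give a bivariate formula in terms of incomplete beta functions. The case $\sigma=1$ goes back to Coles and Tawn (1991). Dombry, Engelke and Oesting (2016) factorize a homogeneous measure into one coordinate and the ratios to that coordinate, and the shifted shape parameter that occurs below appears in their negative logistic and Dirichlet examples. Nikoloulopoulos, Joe and Li (2009) use Euler's identity to write tail dependence functions as weighted sums of conditional probabilities.

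In this note we apply the factorization idea directly to the Lévy intensity. One substitution gives the mass of a wedge, for every $\sigma>0$. The widest wedges give the margins, and a quadrant is a union of two wedges. The $\boldsymbol\alpha$-Clayton formula is thereby identified as the distribution function of a measure, so the extension to $\sigma\ge1$ needs no further calculation. No result from the works above is used in the proofs.

Section 2 fixes the notation and Section 3 states the wedge identity. Section 4 contains the main theorem and two complements, and Section 5 compares the available arguments. Proofs are collected in the Appendix.

## 2 Preliminaries

We consider homogeneous vectors of subordinators. Their time component has no effect on the Lévy copula, so we record only the measure that governs the jump sizes.

**Definition 1.** A *Lévy intensity* is a Borel measure $\rho$ on $[0,\infty)^d\setminus\{\boldsymbol 0\}$ with $\int\min\{1,\|\boldsymbol x\|\}\,\rho(\mathrm d\boldsymbol x)<\infty$. Its *tail integral* and *marginal tail integrals* are
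$$
U(\boldsymbol y)=\rho(x_1\ge y_1,\dots,x_d\ge y_d),\qquad U_i(y)=\rho(x_i\ge y),
$$
with arguments in $[0,\infty]$.

We keep this notation for measures that fail the integrability condition. Since $\int\min\{1,x_i\}\,\rho(\mathrm d\boldsymbol x)=\int_0^1U_i(y)\,\mathrm dy$, that condition holds exactly when
$$
\int_0^1U_i(y)\,\mathrm dy<\infty,\qquad i=1,\dots,d. \tag{1}
$$

**Definition 2.** A function $\mathcal C:[0,\infty]^d\to[0,\infty]$ is a *positive Lévy copula* if

1. it is finite except at $(\infty,\dots,\infty)$;
2. it is $d$-increasing, that is, its increment over every nonempty box $\prod_i(a_i,b_i]$ is nonnegative;
3. it vanishes whenever one argument is $0$;
4. it equals $s_i$ whenever all arguments other than $s_i$ are $\infty$.

It is *associated* to a Lévy intensity $\rho$ if
$$
U(\boldsymbol y)=\mathcal C\big(U_1(y_1),\dots,U_d(y_d)\big)\quad\text{for all }\boldsymbol y. \tag{2}
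$$

When every $U_i$ maps onto $[0,\infty]$, at most one function satisfies (2).

**Definition 3.** For $\sigma,K,\alpha_1,\alpha_2,\beta_1,\beta_2>0$, let $\rho_{\sigma,K,\boldsymbol\alpha,\boldsymbol\beta}$ be the measure on $(0,\infty)^2$ given by
$$
\sigma K\,\frac{\Gamma(\alpha_1+\alpha_2+\sigma)}{\Gamma(\alpha_1)\Gamma(\alpha_2)}\cdot
\frac{(\beta_1x_1)^{\alpha_1}(\beta_2x_2)^{\alpha_2}}{(\beta_1x_1+\beta_2x_2)^{\alpha_1+\alpha_2+\sigma}}\cdot
\frac{\mathrm dx_1\,\mathrm dx_2}{x_1x_2}. \tag{3}
$$

For $\sigma<1$ this is the intensity in equation (4) of Riva-Palacio and Leisen (2019). It belongs to the compound vector with directing intensity $\sigma Kz^{-\sigma-1}\mathrm dz$ and independent $\mathrm{Gamma}(\alpha_i,\beta_i)$ scores. We allow every $\sigma>0$ from the outset.

Throughout, $B$ is the beta function, and
$$
I(t,a,b)=\frac1{B(a,b)}\int_0^tw^{a-1}(1-w)^{b-1}\,\mathrm dw,\qquad
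c_i=\frac{\Gamma(\alpha_i+\sigma)}{\Gamma(\alpha_i)}.
$$
In dimension two, $j$ always denotes the index different from $i$.

## 3 A result for the compound vector of subordinators

The following identity is the only integral that the main theorem requires. Set
$$
w_i(\boldsymbol x)=\frac{\beta_ix_i}{\beta_1x_1+\beta_2x_2},
$$
and call a set of the form $\{x_i\ge y,\ w_i(\boldsymbol x)\le t\}$ a *wedge*.

**Theorem 1.** *Let $\rho=\rho_{\sigma,K,\boldsymbol\alpha,\boldsymbol\beta}$ with $\sigma>0$. For $i\in\{1,2\}$, $y\in(0,\infty)$ and $t\in[0,1]$,*
$$
\rho\big(x_i\ge y,\ w_i(\boldsymbol x)\le t\big)=Kc_i(\beta_iy)^{-\sigma}\,I(t,\alpha_i+\sigma,\alpha_j). \tag{4}
$$
*In particular $U_i(y)=Kc_i(\beta_iy)^{-\sigma}$, and $U_i$ is a decreasing bijection of $[0,\infty]$.*

## 4 The associated positive Lévy copulas

### 4.1 $\boldsymbol\alpha$-Clayton Lévy copulas

For $s_1,s_2\in(0,\infty)$ define
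$$
\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=s_1\,I(q_1,\alpha_1+\sigma,\alpha_2)+s_2\,I(q_2,\alpha_2+\sigma,\alpha_1), \tag{5}
$$
where
$$
q_i=\frac{(c_i/s_i)^{1/\sigma}}{(c_1/s_1)^{1/\sigma}+(c_2/s_2)^{1/\sigma}}.
$$
If an argument is $0$ or $\infty$, set $\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=\min\{s_1,s_2\}$, as Definition 2 requires. We can now state the main theorem.

**Theorem 2 (Riva-Palacio and Leisen, 2019, Theorem 7).** *Let $K,\alpha_1,\alpha_2,\beta_1,\beta_2>0$.*

*a) For $\sigma\in(0,1)$, the Lévy copula associated to $\rho_{\sigma,K,\boldsymbol\alpha,\boldsymbol\beta}$ is $\mathcal C_{\sigma,\boldsymbol\alpha}$.*

*b) For every $\sigma\in(0,\infty)$, the function $\mathcal C_{\sigma,\boldsymbol\alpha}$ is a positive Lévy copula.*

To recover the Clayton family, take $\boldsymbol\alpha=(1,1)$ and put $S=s_1^{-1/\sigma}+s_2^{-1/\sigma}$. The $i$-th term of (5) is then $s_iq_i^{1+\sigma}=q_iS^{-\sigma}$. The two terms add up to $S^{-\sigma}$, the Clayton Lévy copula with parameter $\theta=1/\sigma$.

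Covering a quadrant by other pairs of wedges gives a variational form of (5). It is a counterpart of the support function description of max-stable laws in Molchanov (2008). The two limits in Theorem 8 of Riva-Palacio and Leisen (2019) follow from it.

**Theorem 3.** *For $\sigma>0$ and $s_1,s_2\in(0,\infty)$,*
$$
\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=\min_{0\le t\le1}\big\{s_1I(t,\alpha_1+\sigma,\alpha_2)+s_2I(1-t,\alpha_2+\sigma,\alpha_1)\big\}. \tag{6}
$$
*Moreover, at every point of $[0,\infty]^2$, with the convention $\infty\cdot0=0$,*
$$
\lim_{\sigma\to0}\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=\min\{s_1,s_2\},\qquad
\lim_{\sigma\to\infty}\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=s_1\mathbf 1_{\{s_2=\infty\}}+s_2\mathbf 1_{\{s_1=\infty\}}.
$$

These limits are the complete dependence and independence Lévy copulas.

### 4.2 Lévy copulas in arbitrary dimension

Riva-Palacio and Leisen (2019, Section 6) point out that their change of variables becomes hard to handle for $d>2$. The present argument only needs $d$ wedges in place of two. Write $|\boldsymbol\alpha|=\alpha_1+\dots+\alpha_d$ and consider the analogue of (3) on $(0,\infty)^d$,
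$$
\rho(\mathrm d\boldsymbol x)=\sigma K\,\frac{\Gamma(|\boldsymbol\alpha|+\sigma)}{\prod_k\Gamma(\alpha_k)}\cdot
\frac{\prod_k(\beta_kx_k)^{\alpha_k}}{\big(\sum_k\beta_kx_k\big)^{|\boldsymbol\alpha|+\sigma}}\,\prod_k\frac{\mathrm dx_k}{x_k}. \tag{7}
$$

**Theorem 4.** *Let $d\ge2$ and let all parameters in (7) be positive. Let $G_k\sim\mathrm{Gamma}(\alpha_k,1)$ and $G_k^*\sim\mathrm{Gamma}(\alpha_k+\sigma,1)$, $k=1,\dots,d$, be independent. There is a positive Lévy copula whose values on $(0,\infty)^d$ are*
$$
\mathcal C(\boldsymbol s)=\sum_{i=1}^ds_i\,
\mathbb P\left[\frac{G_k}{G_i^*}\ge\Big(\frac{c_ks_i}{c_is_k}\Big)^{1/\sigma}\ \text{for all }k\ne i\right]. \tag{8}
$$
*For $\sigma<1$ it is the Lévy copula associated to (7).*

## 5 Discussion

The restriction $\sigma<1$ enters only through the integrability condition (1). The copula axioms need only a measure with Lebesgue margins, and (3) provides one for every $\sigma>0$ once its coordinates are transformed by $U_1$ and $U_2$. This way of viewing Lévy copulas and tail copulas is standard; see Kallsen and Tankov (2006) and Kiriliouk, Lee and Segers (2024, Section 2.1). Here it replaces the whole of the original proof of part b).

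In part a), the ray along which we cut the quadrant is the one at which Riva-Palacio and Leisen split their polar integral. The saving comes from cutting first and using the coordinates $(x_i,w_i)$ on the $i$-th piece. Each piece is then a rectangle for a product measure, and the same formula supplies the margins.

Another proof can be assembled from extreme value theory, along the lines of Segers (2012, Section 3). Writing (3) as a Gamma scale mixture and integrating out the directing measure gives
$$
\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=\mathbb E\big[\min\{s_1G_1^\sigma/c_1,\ s_2G_2^\sigma/c_2\}\big].
$$
Thus $s_1+s_2-\mathcal C_{\sigma,\boldsymbol\alpha}$ is the stable tail dependence function of Belzile and Nešlehová (2017). To reach (5), one must still split the expectation according to the smaller term, tilt a Gamma law, and apply the Beta–Gamma relation. Our proof keeps the split. The substitution in Theorem 1 does the work of the mixture representation, the integration over the directing measure, the tilting and the Beta–Gamma relation.

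## Appendix A. Proofs

The first two proofs make up the complete proof of the main theorem.

### Proof of Theorem 1

Fix $x_i$ and replace $x_j\in(0,\infty)$ by $w=w_i(\boldsymbol x)\in(0,1)$. Then
$$
x_j=\frac{\beta_ix_i}{\beta_j}\cdot\frac{1-w}{w},\qquad
\frac{|\mathrm dx_j|}{x_j}=\frac{\mathrm dw}{w(1-w)}.
$$
The first fraction in (3) equals $c_i/B(\alpha_i+\sigma,\alpha_j)$. Since $\beta_1x_1+\beta_2x_2=\beta_ix_i/w$, the second equals $(\beta_ix_i)^{-\sigma}w^{\alpha_i+\sigma}(1-w)^{\alpha_j}$. By Tonelli's theorem the wedge has mass
$$
\int_y^\infty\sigma Kc_i(\beta_ix_i)^{-\sigma}\,\frac{\mathrm dx_i}{x_i}\ \cdot\
\int_0^t\frac{w^{\alpha_i+\sigma-1}(1-w)^{\alpha_j-1}}{B(\alpha_i+\sigma,\alpha_j)}\,\mathrm dw,
$$
which is (4). Taking $t=1$ gives $U_i$ on $(0,\infty)$, and hence $U_i(0)=\infty$ and $U_i(\infty)=0$. $\square$

### Proof of Theorem 2

Let $\sigma>0$ be arbitrary and write $\rho=\rho_{\sigma,K,\boldsymbol\alpha,\boldsymbol\beta}$. Both parts follow from the identity
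$$
\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)=\rho\big(U_1(x_1)\le s_1,\ U_2(x_2)\le s_2\big),\qquad s_1,s_2\in[0,\infty]. \tag{9}
$$
To prove it, use Theorem 1 to write $s_i=U_i(y_i)$. The set in (9) is then the quadrant $Q=\{x_1\ge y_1,\ x_2\ge y_2\}$.

If $s_i=0$, then $Q$ is empty. If $s_i=\infty$, then $y_i=0$ and $\rho(Q)=U_j(y_j)=s_j$. So (9) holds on the boundary.

Now let $0<s_1,s_2<\infty$. A point belongs to $Q$ exactly when the smaller of $x_1/y_1$ and $x_2/y_2$ is at least $1$. Also, $x_i/y_i\le x_j/y_j$ is equivalent to $w_i(\boldsymbol x)\le w_i(\boldsymbol y)$. Therefore $Q$ is the union of the wedges
$$
A_i=\{x_i\ge y_i,\ w_i(\boldsymbol x)\le w_i(\boldsymbol y)\},\qquad i=1,2.
$$
They meet in a half-line, which is $\rho$-null. The equation $s_i=U_i(y_i)$ says that $\beta_iy_i=(Kc_i/s_i)^{1/\sigma}$, so $w_i(\boldsymbol y)=q_i$. By (4),
$$
\rho(A_i)=s_i\,I(q_i,\alpha_i+\sigma,\alpha_j).
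$$
Adding the two masses proves (9).

*Proof of b).* By (9), the increment of $\mathcal C_{\sigma,\boldsymbol\alpha}$ over $(a_1,b_1]\times(a_2,b_2]$ is
$$
\rho\big(a_1<U_1(x_1)\le b_1,\ a_2<U_2(x_2)\le b_2\big)\ge0.
$$
The other three properties in Definition 2 are immediate from (5) and the boundary values.

*Proof of a).* For $\sigma<1$ the functions $U_i$ satisfy (1), so $\rho$ is a Lévy intensity. Identity (9) with $s_i=U_i(y_i)$ is (2). The associated Lévy copula is unique because each $U_i$ maps onto $[0,\infty]$. $\square$

*Remark.* Identity (9) also shows that the boundary values are the limits of (5): use monotone convergence at $\infty$ and the bound $\mathcal C_{\sigma,\boldsymbol\alpha}\le\min\{s_1,s_2\}$ at $0$. It further gives an explicit Lévy intensity with copula $\mathcal C_{\sigma,\boldsymbol\alpha}$ for every $\sigma>0$. Indeed, the image of $\rho$ under $\boldsymbol x\mapsto(U_1(x_1)^{-2},U_2(x_2)^{-2})$ has tail integral $\mathcal C_{\sigma,\boldsymbol\alpha}(y_1^{-1/2},y_2^{-1/2})$, and its marginal tails $y^{-1/2}$ satisfy (1).

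### Proof of Theorem 3

Keep the notation of the previous proof and let $t\in[0,1]$. Since $w_1+w_2=1$,
$$
Q\subset\{x_1\ge y_1,\ w_1(\boldsymbol x)\le t\}\cup\{x_2\ge y_2,\ w_2(\boldsymbol x)\le1-t\}.
$$
By (4), $\rho(Q)$ is at most the expression in braces in (6). Equality holds at $t=q_1$, which proves (6).

On the boundary of $[0,\infty]^2$, both claimed limits agree with $\mathcal C_{\sigma,\boldsymbol\alpha}$ for every $\sigma$. So let $0<s_1,s_2<\infty$.

As $\sigma\to0$, the $\mathrm{Beta}(\alpha_i+\sigma,\alpha_j)$ density converges pointwise to the $\mathrm{Beta}(\alpha_i,\alpha_j)$ density. By Scheffé's lemma, the expression in braces converges uniformly in $t$ to
$$
s_1I(t,\alpha_1,\alpha_2)+s_2\big(1-I(t,\alpha_1,\alpha_2)\big).
$$
The minimum of this function over $[0,1]$ is $\min\{s_1,s_2\}$.

For $\sigma\to\infty$, let $Z\sim\mathrm{Beta}(\alpha_i+\sigma,\alpha_j)$. Markov's inequality for $1-Z$ gives $I(\tfrac12,\alpha_i+\sigma,\alpha_j)\le2\alpha_j/(\alpha_1+\alpha_2+\sigma)$. Taking $t=\tfrac12$ in (6),
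$$
0\le\mathcal C_{\sigma,\boldsymbol\alpha}(s_1,s_2)\le\frac{2(\alpha_2s_1+\alpha_1s_2)}{\alpha_1+\alpha_2+\sigma}\longrightarrow0.\qquad\square
$$

### Proof of Theorem 4

Fix $i$ and $x_i$, and put $r_k=\beta_kx_k/(\beta_ix_i)$ for $k\ne i$. Since $\mathrm dx_k/x_k=\mathrm dr_k/r_k$, the measure (7) becomes the product
$$
\sigma Kc_i(\beta_ix_i)^{-\sigma}\frac{\mathrm dx_i}{x_i}\ \otimes\
\frac{\Gamma(|\boldsymbol\alpha|+\sigma)}{\Gamma(\alpha_i+\sigma)}
\Big(1+\sum_{k\ne i}r_k\Big)^{-|\boldsymbol\alpha|-\sigma}\prod_{k\ne i}\frac{r_k^{\alpha_k-1}\,\mathrm dr_k}{\Gamma(\alpha_k)}.
$$
The second factor is the law of $(G_k/G_i^*)_{k\ne i}$, because its density equals
$$
\int_0^\infty\frac{g^{\alpha_i+\sigma-1}e^{-g}}{\Gamma(\alpha_i+\sigma)}\prod_{k\ne i}\frac{g^{\alpha_k}r_k^{\alpha_k-1}e^{-gr_k}}{\Gamma(\alpha_k)}\,\mathrm dg.
$$
In particular $U_i(y)=Kc_i(\beta_iy)^{-\sigma}$.

Define $\mathcal C(\boldsymbol s)=\rho(U_k(x_k)\le s_k\text{ for all }k)$ on $[0,\infty]^d$. Properties 1, 3 and 4 of Definition 2 hold because $\rho(U_k(x_k)\le s)=s$. Property 2 holds because the increments of $\mathcal C$ are masses. Equation (2) holds by construction, and (1) holds when $\sigma<1$.

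Finally, let $s_k=U_k(y_k)\in(0,\infty)$, and split the orthant $\{\boldsymbol x\ge\boldsymbol y\}$ according to the index $i$ that minimizes $x_i/y_i$. Ties are $\rho$-null. The $i$-th piece is
$$
\Big\{x_i\ge y_i,\quad r_k\ge\frac{\beta_ky_k}{\beta_iy_i}=\Big(\frac{c_ks_i}{c_is_k}\Big)^{1/\sigma}\ \text{for all }k\ne i\Big\}.
$$
By the product form above, its mass is the $i$-th term of (8). $\square$
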